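\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\title{How Much Gating Does a Mixture-of-Experts Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
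A mixture-of-experts (ME) differs from a classical mixture of regressions through its gate, which lets the weights depend on the covariates. We ask how large the gate has to be when the experts are polynomial regressions of degree $k$ in a one-parameter exponential family. We attach $m$ experts to a gating network with $r\le m$ outputs, so that $r=1$ means no gate at all. For targets with $\alpha$ bounded derivatives in $s$ variables, and $k$ above a constant, the worst-case Kullback-Leibler approximation error is shown to be $N^{-2\alpha/s}$ up to logarithms, where $N=\min\{mk^s,(rk^s)^{1/\vartheta}\}$. If the response takes at least three values, then $\vartheta=1$, and experts without a gate of their own are useless. For a binary response with logistic experts, $\vartheta=(1-2\alpha/(s+1))_+$. Hence, at a fixed degree, the gate can be removed exactly when the response is binary and $\alpha\ge(s+1)/2$. For binary responses we also determine the smallest gate and degree with which maximum likelihood attains the optimal nonparametric exponent.
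\end{abstract}

\section{Introduction}

The mixture-of-experts (ME) of \citet{jacobs} and its hierarchical version \citep{jordan} describe the law of a response $Y$ given covariates $X$ as a weighted average of regression models. The weights are functions of $X$ computed by a gating network. If they are constants, the model is a finite mixture of regressions, such as the latent class logit model of discrete choice. Approximation theorems for the ME typically use the gate to cut the covariate space into small pieces, one for each expert.

We work in the setting of \citet{mj}. The target is a one-parameter exponential family regression whose index $h$ has $\alpha$ bounded derivatives in $s$ variables. The model mixes $m$ experts from the same family, each with a polynomial index of degree $k$. Their Theorem~3.1 bounds the Kullback-Leibler (KL) approximation error by a multiple of $m^{-2\min(\alpha,k+1)/s}$. Its condition on the gate, their Assumption~5, asks that each weight be within $O(1/m)$ in $L^1$ of the indicator of a cell in a fine partition. The constant weights $1/m$ meet this condition, because a cell has volume $O(1/m)$. Read literally, the theorem therefore says that polynomial experts need no gate. Its proof requires gates that really do approach the indicators, so it does not establish this. We ask whether it is true.

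More generally, we ask how many outputs the gating network must have, and how far the degree of the experts can make up for missing ones. We divide the $m$ experts into $r$ groups. The gate chooses among the groups, and the weights within a group are constant.

For all $r\le m$ and all $k$ above a constant, we find that the approximation error has the following order, up to logarithmic factors:
\[
\begin{array}{ll}
(rk^s)^{-2\alpha/s}, & \mbox{if $Y$ takes at least three values;}\\[4pt]
(mk^s)^{-2\alpha/s}+(rk^s)^{-\frac{2\alpha}{s}\cdot\frac{s+1}{s+1-2\alpha}},\quad & \mbox{if $Y$ is binary and }\alpha<(s+1)/2;\\[4pt]
(mk^s)^{-2\alpha/s}, & \mbox{if $Y$ is binary and }\alpha\ge(s+1)/2.
\end{array}
\]
So the literal statement fails in the first two cases and holds in the third. In the second case, many ungated experts of degree $k$ are better than one by a power of $k$. For Lipschitz targets in the plane the error falls from $k^{-2}$ to $k^{-6}$, and no further. The lower bounds put no restriction on the coefficients of the experts. They hold for every gating network whose metric entropy is that of a model with $O(r)$ parameters.

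Approximation rates for the ME go back to \citet{zeevi} and \citet{jt}, and \citet{norets} treats general conditional densities. These results use covariate-dependent weights and do not separate $r$ from $m$. \citet{hyj} study covariate-free gates for parameter estimation in a correctly specified Gaussian model. \citet{he} compare gated and ungated averages of predictions, with rates for constant experts and a separating example for sigmoid experts. In discrete choice, \citet{mt} prove that mixed logit models are universal approximators when the degree is unbounded, and \citet{cns} give a qualitative criterion for a finite set of alternatives. We know of no earlier rate in terms of $r$, $m$ and $k$.

The closest results concern shallow networks, where the threshold $(s+1)/2$ is already known. Following \citet{bach}, \citet{yz} show that $m$ indicators of half-spaces, with signed coefficients of total size $M$, attain the error $m^{-\alpha/s}+M^{-2\alpha/(s+1-2\alpha)}$ when $\alpha<(s+1)/2$. \citet{msx} settle the endpoint. With smooth activations, \citet{mhaskar} obtains $m^{-\alpha/s}$ for every $\alpha$, by finite differences whose coefficients are not kept bounded. In a mixture the weights are positive and sum to one, and the resource is the degree. Our second rate says that degree $k$ is worth $M=k^{(s+1)/2}$, although a polynomial surface meets a line only $k$ times. Our third says that convex weights can use all $mk^s$ coefficients, for arbitrarily large $\alpha$. The first rate is specific to densities, and rests on an inequality for truncated polynomials (Lemma~\ref{l:clip}) that we have not seen elsewhere.

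We use the following notation. The space $\Pol_k$ of polynomials of degree at most $k$ on $\R^s$ has dimension $J_k=\binom{k+s}{s}$, which is of order $k^s$. We put $\sigma(t)=1/(1+e^{-t})$ and
\[
\gamma=(s+1)/2 .
\]
The symbol $|\cdot|$ stands for the Euclidean norm, the volume of a set or the order of a multi-index. Norms $\|\cdot\|_p$ refer to Lebesgue measure. The entropy $H(\eps,\Su,d)$ is the logarithm of the size of a smallest $\eps$-net contained in $\Su$. Positive constants $c,C$ may change from line to line, and never depend on $r$, $m$, $k$, the sample size $n$ or the target.

Section~\ref{s:prelim} defines the targets, the model and the estimator. Section~\ref{s:main} states the approximation rate, the convergence rate and a criterion for consistency. Section~\ref{s:effects} turns them into rules for choosing $r$, $m$ and $k$, and Section~\ref{s:concl} concludes. The proofs are in the appendix.

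\section{Preliminaries}\label{s:prelim}

This section fixes the objects of the paper and our one assumption on the gate.

\subsection{Target density}

The covariate $X$ has a known density $p_x$ on $\Omega=[0,1]^s$, bounded above and away from zero. For every $t\in\R$, let
\[
\pi(t,y)=\exp\{ya(t)+b(t)\}
\]
be a probability density with respect to a measure $\lambda$ on $\R$, where $a$ is twice continuously differentiable and $\dot a>0$. Fix an integer $\alpha\ge1$ and a constant $K_0>0$. The targets are
\[
p_h(x,y)=p_x(x)\,\pi(h(x),y),\qquad h\in\W=\{h:\ \|D^\nu h\|_{\infty}\le K_0\mbox{ on $\Omega$ for }|\nu|\le\alpha\}.
\]
In the \emph{binary case}, $Y\in\{0,1\}$ and $\pi(t,1)=\sigma(t)$. In the \emph{non-binary case}, the support of $\lambda$ has at least three points and the link is arbitrary. The latter covers the Poisson, the binomial with two or more trials, and the normal and gamma laws with known dispersion.

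\subsection{Mixture-of-experts model}

A gating network with $r$ outputs is a class $\G_r$ of measurable maps $g=(g_1,\dots,g_r)$ on $\Omega$ with $g_l\ge0$ and $\sum_lg_l=1$. For $r\le m\le\infty$, let $\F_{r,m,k}$ consist of the densities
\begin{equation}\label{eq:model}
f(x,y)=p_x(x)\sum_{l=1}^r g_l(x)\sum_{j=1}^{m_l}w_{lj}\,\pi(q_{lj}(x),y).
\end{equation}
Here $g\in\G_r$, $q_{lj}\in\Pol_k$, $w_{lj}\ge0$ and $\sum_jw_{lj}=1$, and the $m_l$ are positive integers with $\sum_lm_l\le m$. The choice $r=m$ gives the model of \citet{mj}, and $r=1$ gives a mixture of regressions.

\begin{assumption}[Gating network]\label{a:gate}
There is a constant $c_1$ such that the following hold for each $r$.

(a) For every probability measure $Q$ on $\Omega$ and $0<\eps\le1$, we have $H(\eps,\G_r,d_Q)\le c_1r\log(2r/\eps)$, where $d_Q(g,g')=\sum_l\int|g_l-g_l'|\,dQ$.

(b) If $\{\Omega_l\}$ is the partition of $\Omega$ into $\lfloor r^{1/s}\rfloor^s$ equal cubes, then
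\[
\inf_{g\in\G_r}\sum_l\int_{\Omega_l}\log(1/g_l)\,dx=0 .
\]
\end{assumption}

Our lower bounds on the approximation error use only (a), and our upper bounds use only (b). Both hold trivially for $r=1$. They also hold for softmax gates with unrestricted affine scores (Lemma~\ref{l:softmax}). For those gates, \eqref{eq:model} is an ordinary ME whose $m$ scores share $r$ slope vectors.

\subsection{Maximum likelihood estimation}

Let $(X_i,Y_i)$, $i\le n$, be independent with density $p_h$, where $n\ge2$. We study the estimator in the binary case, since that is where ungated experts turn out to help. Put $\kappa=\sigma(-K_0)/2$. Let $\F^\kappa_{r,m,k}$ be the set of $f\in\F_{r,m,k}$ whose success probability $f(x,1)/p_x(x)$ stays in $[\kappa/2,1-\kappa/2]$. The estimator $\hat f$ is any measurable choice in $\F^\kappa_{r,m,k}$ whose log-likelihood $\sum_i\log f(X_i,Y_i)$ is within $1$ of the supremum over this class. No identifiability or compactness of the parameters is assumed.

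\section{Main results}\label{s:main}

The quantity of interest is the approximation error
\[
\Err(r,m,k)=\sup_{h\in\W}\ \inf_{f\in\F_{r,m,k}}KL(p_h,f),\qquad KL(p,f)=\int p\log\frac pf .
\]
It is a lower bound for the maximal risk of every estimator with values in $\F_{r,m,k}$. We first determine its order and then add the estimation error.

\subsection{Approximation rate}

\begin{definition}[Effective size]
Put $\vartheta=1$ in the non-binary case and $\vartheta=(1-\alpha/\gamma)_+$ in the binary case. The effective size of $\F_{r,m,k}$ is
\[
N=\min\big\{mk^s,\ (rk^s)^{1/\vartheta}\big\},
\]
where the second term is omitted if $\vartheta=0$.
\end{definition}

\begin{theorem}[Approximation rate]\label{thm:approx}
Under Assumption~\ref{a:gate} there are constants $k_0\ge2$ and $A$ such that, for all $k\ge k_0$ and $1\le r\le m\le\infty$ with $N<\infty$,
\[
c\,N^{-2\alpha/s}(\log N)^{-A}\ \le\ \Err(r,m,k)\ \le\ C\,N^{-2\alpha/s}(\log N)^{A}.
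\]
\end{theorem}

The two cases differ because a mixture of Bernoulli laws is again a Bernoulli law. In any other family, mixing produces overdispersion \citep{shaked}, which the KL divergence detects. The experts of a group must then be close to $h$ on most of the region where the group is active, and their average behaves like a single polynomial. Binary experts may disagree freely. Each of ours equals nearly one on almost $k^s$ small balls and nearly zero elsewhere. The exponent $\gamma$ is the rate of decay of the Fourier transform of a ball.

For the model without a gate, two of the bounds hold with no logarithms.

\begin{theorem}[No gate]\label{thm:nogate}
Let $r=1$.

I. In the non-binary case, $c\,k^{-2\alpha}\le\Err(1,m,k)\le C\,k^{-2\alpha}$ for all $k\ge1$ and $1\le m\le\infty$.

II. In the binary case with $\alpha\ge(s+1)/2$, we have $\Err(1,m,k)\le C\,m^{-2\alpha/s}$ for all $k\ge k_0$ and $m\ge1$. If $\alpha>(s+1)/2$, all experts but one can be taken of degree at most two.
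\end{theorem}

Part II is the bound of \citet{mj}, attained with constant weights. Part I shows that their Assumption~5 has to be strengthened in general, for instance to our Assumption~\ref{a:gate}(b). For normal experts with the identity link, Part I is to be expected, since the mean of the mixture is then a polynomial. It shows that neither a nonlinear link nor very large coefficients change the rate.

\subsection{Convergence rate}

\begin{theorem}[Convergence rate]\label{thm:conv}
In the binary case, let Assumption~\ref{a:gate} hold, and let $k\ge k_0$ and $2r\le m<\infty$. Then
\[
\sup_{h\in\W}\E\,KL(p_h,\hat f)\le C\Big(N^{-2\alpha/s}(\log N)^A+\frac{mk^s\log n}{n}\Big).
\]
If $\alpha\ge(s+1)/2$, the first term can be replaced by $m^{-2\alpha/s}$. In that case $r=1$, $k=k_0$ and $m$ of order $(n/\log n)^{s/(2\alpha+s)}$ give the rate $(\log n/n)^{2\alpha/(2\alpha+s)}$.
\end{theorem}

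The last rate is within a logarithmic factor of the optimal rate $n^{-2\alpha/(2\alpha+s)}$ of \citet{stone}.

\subsection{Consistency}

The theorems tell us when adding experts alone is enough.

\begin{corollary}[Consistency]\label{cor:cons}
Let Assumption~\ref{a:gate} hold, and fix $r$ and $k\ge k_0$. In the binary case with $\alpha\ge(s+1)/2$, we have $\E\,KL(p_h,\hat f)\to0$ uniformly over $\W$ whenever $m\to\infty$ and $m\log n/n\to0$. In every other case, some $h\in\W$ has $\inf_{f\in\F_{r,\infty,k}}KL(p_h,f)>0$, so no choice of $m$ gives a consistent estimator.
\end{corollary}

\section{Effects of $r$, $m$ and $k$}\label{s:effects}

The optimal rate calls for about $n_*=n^{s/(2\alpha+s)}$ parameters. The next result says how they may be divided among gates, experts and degree.

\begin{proposition}\label{pro:choose}
Let Assumption~\ref{a:gate} hold, and let $r\le m<\infty$ and $k\ge k_0$ depend on $n$.

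I. If some estimator with values in $\F_{r,m,k}$ has maximal KL risk at most $n^{-2\alpha/(2\alpha+s)+o(1)}$, then
\[
mk^s\ge n_*^{1-o(1)}\qquad\mbox{and}\qquad rk^s\ge n_*^{\vartheta-o(1)}.
\]

II. If $mk^s$ is of order $n_*$ and $rk^s\ge n_*^{\vartheta}$, then $\Err(r,m,k)+mk^s/n\le Cn^{-2\alpha/(2\alpha+s)}(\log n)^{C}$. In the binary case with $m\ge2r$, the risk of $\hat f$ obeys the same bound.
\end{proposition}

\begin{remark}
The number $\vartheta$ measures how much gating is needed. With experts of fixed degree, about $m^\vartheta$ gates are necessary and sufficient for $m$ experts to reach their full approximation rate. Without a gate, the degree must be about $n^{\vartheta/(2\alpha+s)}$ or more, and the smallest degree goes with $m\approx n_*^{1-\vartheta}$. For $0<\vartheta<1$ both are positive powers of $n$.
\end{remark}

\begin{remark}
Some condition $k\ge k_0$ depending on $K_0$ is unavoidable. For $r=1$ the success probability has total variation at most $k$ along any line. On the other hand, $\W$ contains $\sin(K_0^{1/\alpha}x_1)$ when $K_0\ge1$.
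\end{remark}

Table~\ref{tbl} evaluates the proposition for $s=5$, the dimension used in the examples of \citet{mj}. For instance, take $\alpha=2$ and about $n^{5/9}$ experts of fixed degree. Poisson regression then needs about $n^{5/9}$ gates, while logistic regression needs only the cube root of that number.

\begin{table}[h]
\caption{Powers of $n$ needed for the optimal exponent when $s=5$. The last column gives the number of experts that goes with the smallest degree.}\label{tbl}
\centering
\begin{tabular}{c|ccc|cc}
\hline
 & \multicolumn{3}{c|}{fixed degree} & \multicolumn{2}{c}{binary, no gate}\\
$\alpha$ & $m$ & $r$, non-binary & $r$, binary & $k$ & $m$\\
\hline
1 & 5/7 & 5/7 & 10/21 & 2/21 & 5/21\\
2 & 5/9 & 5/9 & 5/27 & 1/27 & 10/27\\
3 & 5/11 & 5/11 & 0 & 0 & 5/11\\
6 & 5/17 & 5/17 & 0 & 0 & 5/17\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s:concl}

We have determined the approximation exponent of mixtures of polynomial experts jointly in the number of gates, the number of experts and the degree. For a non-binary response, only the gated experts count. For a binary response, the gate can always be smaller than the number of experts by a power, and it can be dropped once $\alpha\ge(s+1)/2$.

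We have not determined the powers of the logarithm in Theorem~\ref{thm:approx}, nor the smallest $k_0$. The binary construction is carried out for the logistic link only, and we do not address the computation of $\hat f$.

\appendix

\section{Showing the approximation rate}

This appendix contains the main steps. Lemmas~\ref{l:stat} and~\ref{l:clip} give the non-binary lower bound, and Lemma~\ref{l:entropy} gives the binary one. Lemmas~\ref{l:balls}--\ref{l:critical} build the binary approximants.

Write $\bar t=\max(-1,\min(1,t))$. In the non-binary case, bounded statistics can measure both the mean and the spread of the truncated indices of the experts.

\begin{lemma}\label{l:stat}
In the non-binary case there are bounded functions $u_1,u_2$ such that $U_i(t)=\int u_i(y)\pi(t,y)\,d\lambda$ satisfy, for all $t\in\R$,
\[
|U_1(t)-\bar t\,|\le C\bar t^{\,2},\qquad c\,\bar t^{\,2}\le U_2(t)\le C\bar t^{\,2}.
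\]
\end{lemma}

\begin{proof}
Let $P_t$ and $\E_t$ refer to $\pi(t,\cdot)$. Choose $y_1<y_2$ so that the intervals $(-\infty,y_1)$, $[y_1,y_2]$ and $(y_2,\infty)$ all have positive probability. The function $P_t(Y>y_2)$ has a positive derivative at $t=0$. So an affine function $u_1$ of $1\{y>y_2\}$ gives $U_1(t)=t+O(t^2)$, which implies the first bound.

The conditional means of $Y$ on the three intervals are strictly increasing. Hence there is a function $u_2$, constant on each interval, negative on the middle one and positive on the others, with $\E_0u_2(Y)=\E_0Yu_2(Y)=0$. Then $U_2(0)=U_2'(0)=0$, which gives the upper bound.

For the lower bound let $t>0$, the other sign being symmetric. Put $d=a(t)-a(0)\ge c\bar t$, and let $\ell$ be the affine function that agrees with $e^{dy}$ at $y_1$ and $y_2$. Since $\E_0[u_2\ell]=0$,
\[
U_2(t)=\E_t\big[u_2(Y)\{1-\ell(Y)e^{-dY}\}\big].
\]
The integrand is nonnegative by convexity. For $y>y_2$ the chord $\ell$ lies below the tangent at $y_2$. With $z=d(y-y_2)$, the term in braces is therefore at least $1-(1+z)e^{-z}\ge c\bar z^2$. Finally, $P_t(Y>y_2+\delta)\ge P_0(Y>y_2+\delta)>0$ for some fixed $\delta>0$.
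\end{proof}

The truncations $\bar q$ of polynomials do not form a linear space. The next lemma shows that they are close to one, with an error that is \emph{quadratic} in $\bar q$. The constants do not depend on the measure, which lets us treat arbitrary gates. The proof starts with the change of density used by \citet{forster}, and then takes a mean of de la Vall\'ee Poussin type.

\begin{lemma}[Truncated polynomials]\label{l:clip}
Let $Q$ be a finite measure on $\Omega$ with bounded density. There are a set $E$ with $Q(E)\ge2^{-s-1}Q(\Omega)$ and a linear space $V$ of bounded functions, with $\dim V\le J_{3k}$, such that
\[
\inf_{v\in V}\int_E|\bar q-v|\,dQ\le2^{s+1}\int\bar q^{\,2}\,dQ\qquad\mbox{for all }q\in\Pol_k .
\]
\end{lemma}

\begin{proof}
Assume $Q(\Omega)=1$. Put $J=J_{2k}$, and let $\mathbf v(x)$ be the vector of monomials of degree at most $2k$. Minimize $\int\log(\mathbf v^\top G\mathbf v)\,dQ$ over positive definite matrices $G$ of determinant one. Every nonzero $p\in\Pol_{2k}$ satisfies $|\{x\in\Omega:|p|\le t\|p\|_\infty\}|\le Ct^{1/(2k)}$ \citep{bg}. So $\int\log|z^\top\mathbf v|\,dQ$ is bounded below over unit vectors $z$. The objective thus tends to infinity with the largest eigenvalue of $G$, and a minimizer exists.

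For $e=G^{1/2}\mathbf v$, the first-order condition reads $\int ee^\top|e|^{-2}dQ=I/J$. In other words, $e_1,\dots,e_J$ is an orthonormal basis of $\Pol_{2k}$ in $L^2(\mu)$, where $d\mu=J|e|^{-2}dQ$. After a rotation, which preserves $|e|$, its first $J_k$ members span $\Pol_k$. Put $K=\sum_{i\le J_k}e_i^2$, which is positive on $\Omega$, and define
\[
E=\{K/|e|^2\ge2^{-s-1}\},\qquad V=K^{-1}\Pol_{3k}.
\]
Since $K\le|e|^2$ and $\int K|e|^{-2}dQ=J_k/J\ge2^{-s}$, we have $Q(E)\ge2^{-s-1}$.

In the rest of the proof, norms and inner products are those of $L^2(\mu)$, and $\Pi$ is the projection on $\Pol_{2k}$. Given $q$, take
\[
v=K^{-1}\sum_{i\le J_k}e_i\,\Pi(\bar qe_i)\in V .
\]
Write $\bar q=\omega q$ with $\omega=1/\max(1,|q|)$, and let $\phi_1,\dots,\phi_J$ be an orthonormal basis of $\omega\Pol_{2k}$. This space contains $\bar qe_i$ for $i\le J_k$. Hence
\[
K(\bar q-v)=\sum_{i\le J_k}e_i\,(I-\Pi)(\bar qe_i)=\sum_{j\le J}\chi_j\,(I-\Pi)\phi_j,\qquad \chi_j=\sum_{i\le J_k}\langle\bar qe_i,\phi_j\rangle e_i .
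\]
Both factors in the last sum are small:
\begin{align*}
\sum_j\|\chi_j\|^2&=\sum_{i\le J_k}\|\bar qe_i\|^2\le J\int\bar q^{\,2}dQ,\\
\sum_j\|(I-\Pi)\phi_j\|^2&=J-\sum_{i,j\le J}\langle e_i,\phi_j\rangle^2=\sum_{i\le J}\mathrm{dist}(e_i,\omega\Pol_{2k})^2\\
&\le\sum_{i\le J}\|(1-\omega)e_i\|^2\le J\int\bar q^{\,2}dQ .
\end{align*}
The last step uses $0\le1-\omega\le1\{|q|>1\}$. The Cauchy--Schwarz inequality now gives $\int K|\bar q-v|\,d\mu\le J\int\bar q^{\,2}dQ$. On $E$ we have $K\,d\mu\ge2^{-s-1}J\,dQ$, and the lemma follows.
\end{proof}

In the binary case, let $\Su_{r,m,k}$ be the class of success probabilities of $\F_{r,m,k}$. Below, $Z$ is a standard logistic variable. The second bound of the next lemma combines a partition with Maurey's sampling argument, in the spirit of \citet{makovoz}. For half-spaces its exponent is known to be sharp \citep{sx}; we need its dependence on $k$ and $r$.

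\begin{lemma}[Entropy]\label{l:entropy}
Under Assumption~\ref{a:gate}(a), for $0<\eps\le1$ and every probability measure $Q$ on $\Omega$,
\begin{align}
H(\eps,\Su_{r,m,k},L^1(Q))&\le Cmk^s\log(2m/\eps),\label{eq:ent1}\\
H(\eps,\Su_{r,\infty,k},L^1(dx))&\le Crk^s\eps^{-s/\gamma}\log(2r/\eps).\label{eq:ent2}
\end{align}
\end{lemma}

\begin{proof}
The classes $\{\sigma(q)\}$ and $\{1\{q>0\}\}$, $q\in\Pol_k$, are VC-subgraph classes of index $O(J_k)$. So they have entropy at most $Ck^s\log(2/\eps)$ in every $L^2(Q)$ \citep[Theorem~2.6.7, Lemmas~2.6.15 and~2.6.18]{vw}. For \eqref{eq:ent1}, approximate $g$ within $\eps$, and each expert and each weight within $\eps/m$. There are at most $2^m$ choices of $(m_l)$.

For \eqref{eq:ent2}, fix $g$ in an $\eps$-net and treat group $l$ under the probability measure $Q$ proportional to $g_l\,dx$. It suffices to show that the functions $u=\sum_jw_j\sigma(q_j)$ have entropy at most $Ck^s\eps^{-s/\gamma}\log(2/\eps)$ in $L^2(Q)$.

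Apply Lemma~\ref{l:partition} with $d=\lceil k\eps^{-1/\gamma}\rceil$, and let $\Pi$ be the conditional expectation on the resulting partition. For $S=\{q>0\}$ with $q\in\Pol_k$, the function $1_S$ is constant on all but $Ckd^{s-1}$ pieces. Therefore
\[
\|(I-\Pi)1_S\|^2_{L^2(Q)}\le Ck/d .
\]
Now $u=\E1_S$ for the random set $S=\{q_j-Z>0\}$, where $j$ has law $(w_j)$. Averaging independent copies shows that $(I-\Pi)u$ is within $\eps$ of a mean of $M=\lceil Ck/(d\eps^2)\rceil$ functions $(I-\Pi)1_S$. Each $1_S$ may be replaced by an element of an $\eps$-net. The function $\Pi u$ is given by $Cd^s$ numbers in $[0,1]$. So the entropy at scale $C\eps$ is at most $C(d^s+Mk^s)\log(2/\eps)$. Since $2\gamma-1=s$, both $d^s$ and $Mk^s$ are at most $Ck^s\eps^{-s/\gamma}$.
\end{proof}

We turn to the construction. A \emph{cell} is a cube $\bi+[0,1)^s$ with $\bi\in\Z^s$, and its \emph{color} is $\bi$ modulo $9$. A \emph{soft ball} with center $y$, radius $\rho\in(0,2]$ and steepness $B\ge1$ is the quadratic logistic expert
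\[
\psi(z)=\sigma\big(B(\rho^2-|z-y|^2)\big).
\]
It satisfies
\begin{equation}\label{eq:tail}
\psi(z)\le\exp(-B|z-y|^2/2)\qquad\mbox{for }|z-y|\ge3 .
\end{equation}
In the next three lemmas, $T\ge1$ is an integer, $\beta\ge1$ is a power of two, and $0<\theta\le1$. The function $F$ is supported in $[-T,2T]^s$ and obeys
\begin{equation}\label{eq:F}
\|D^\nu F\|_\infty\le\theta^{\alpha-|\nu|}\qquad(|\nu|\le\alpha).
\end{equation}
Constants do not depend on $T$, $\beta$, $\theta$ or $F$. We put
\[
\Lambda=\sum_{1\le2^j\le\beta}2^{j\gamma}\min(\theta,2^{-j})^\alpha\le C\beta^\gamma .
\]
We use two radii to avoid the zeros of Bessel functions, a device from discrepancy theory \citep[Chapter~6]{montgomery}.

\begin{lemma}[Expansion in soft balls]\label{l:balls}
There is a sum $S=\sum_ic_i\psi_i$ of soft balls, with centers in $[-3,T+3)^s$ and steepness in $[\beta^{1/3},C\beta]$, such that
\[
\|F-S\|_{L^2([0,T]^s)}\le CT^{s/2}\beta^{-\alpha}.
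\]
Each cell contains the centers of at most $C\beta^s$ terms, and their coefficients satisfy $\sum|c_i|\le C\Lambda$.
\end{lemma}

\begin{proof}
\emph{Fourier transforms.} The indicator $\chi_\rho$ of the centered ball of radius $\rho$ has transform $\hat\chi_\rho(\xi)=(2\pi\rho/|\xi|)^{s/2}\mathrm J_{s/2}(\rho|\xi|)$. The standard asymptotics and recurrences of the Bessel functions $\mathrm J$ give, for $\rho|\xi|\ge1$,
\begin{equation}\label{eq:bessel}
\hat\chi_\rho(\xi)=c_s\rho^{\gamma-1}|\xi|^{-\gamma}\big\{\cos(\rho|\xi|-\gamma\pi/2)+O(1/(\rho|\xi|))\big\}.
\end{equation}
They also give, for all $\rho$ and $\xi$,
\[
|\hat\chi_\rho|+|\xi|^{-1}|\partial_\rho\hat\chi_\rho|\le C\rho^{\gamma-1}|\xi|^{-\gamma},\qquad|D^\nu\hat\chi_\rho|\le C_\nu(1+\rho)^{s+|\nu|}(1+|\xi|)^{-\gamma}.
\]
A centered soft ball is the expectation of the indicator of the ball of radius $(\rho^2+Z/B)_+^{1/2}$. Hence
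\begin{equation}\label{eq:soft}
|D^\nu\hat\psi|\le C_\nu(1+|\xi|)^{-\gamma},\qquad\mbox{and}\qquad|\hat\psi-\hat\chi_\rho|\le C|\xi|^{1-\gamma}/B\quad\mbox{if }\rho\in[1,2].
\end{equation}
Applying the Laplacian $3\alpha$ times to $\psi$ gives a radial function $\Psi(|z|)=-\int_0^\infty\Psi'(t)\chi_t(z)\,dt$, with
\[
|\Psi'(t)|\le CB^{6\alpha+1}t(1+t)^{6\alpha}e^{-B|t^2-\rho^2|}.
\]
So $\int|\Psi'(t)|t^{\gamma-1}dt\le CB^{6\alpha}$, and
\begin{equation}\label{eq:decay}
|\hat\psi(\xi)|\le C|\xi|^{-\gamma}(B/|\xi|)^{6\alpha}.
\end{equation}

\emph{Deconvolution.} Let $\omega_j=\omega_02^j$, with $\omega_0$ a large constant. Take a smooth Littlewood--Paley decomposition $F=\sum_{j\ge0}F_j$. The spectrum of $F_0$ lies in $|\xi|\le\omega_0$, and that of $F_j$, $j\ge1$, in $\omega_j/4\le|\xi|\le\omega_j$. By \eqref{eq:F},
\[
\|F_j\|_\infty\le C\min(\theta,2^{-j})^\alpha,\qquad\|F_j\|_2\le CT^{s/2}2^{-j\alpha}.
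\]
The terms with $2^j>\beta$ can thus be dropped. For the others, let $\zeta_j$ be a smooth radial cutoff equal to one on the spectral region just described. We take it supported in $|\xi|\le2\omega_j$ and, if $j\ge1$, in $|\xi|\ge\omega_j/8$, with derivatives bounded uniformly in $j$. With a large constant $C_0$, put
\[
B_j=C_0\omega_j(\beta/2^j)^{1/3},\qquad1/\Delta_j=C_0\omega_j(\beta/2^j)^{2/3}.
\]
Let $\psi_{j1},\psi_{j2}$ be centered soft balls of steepness $B_j$. Their radii are $1$ and $1+1/\omega_j$ if $j\ge1$, and both are $1/(2\omega_0)$ if $j=0$. If $\omega_0$ and then $C_0$ are large enough,
\begin{equation}\label{eq:pair}
\hat\psi_{j1}^2+\hat\psi_{j2}^2\ge c\,2^{-2j\gamma}\qquad\mbox{on the support of }\zeta_j .
\end{equation}
For $j\ge1$ this follows from \eqref{eq:bessel} and \eqref{eq:soft}, since the two phases differ by $|\xi|/\omega_j\in[1/8,2]$. For $j=0$, note that $\hat\chi_\rho(\xi)\ge\hat\chi_\rho(0)\cos1$ when $\rho|\xi|\le1$, and that $\|\psi-\chi_\rho\|_1\to0$ as $B\to\infty$.

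By \eqref{eq:soft} and \eqref{eq:pair}, the multiplier $\mathfrak m_{ji}=\zeta_j\hat\psi_{ji}/(\hat\psi_{j1}^2+\hat\psi_{j2}^2)$ satisfies $|D^\nu\mathfrak m_{ji}|\le C_\nu2^{j\gamma}$. The real Schwartz functions $v_{ji}=\mathfrak m_{ji}(D)F_j$ give
\[
F_j=v_{j1}*\psi_{j1}+v_{j2}*\psi_{j2}.
\]
If $u$ is supported in the cell at $\bi$, Plancherel's theorem yields
\begin{equation}\label{eq:local}
\|(1+|z-\bi|)^{s+1}\mathfrak m_{ji}(D)u\|_2\le C2^{j\gamma}\|u\|_2 .
\end{equation}
Cutting $F_j$ into cells and summing, we find that the $L^2$ norm of $v_{ji}$ on any cell is at most $C2^{j\gamma}\|F_j\|_\infty$.

\emph{Discretization.} Replace $v_{ji}*\psi_{ji}$ by
\[
S_{ji}=\Delta_j^s\sum_{y\in\Delta_j\Z^s}v_{ji}(y)\,\psi_{ji}(\cdot-y).
\]
Each cell receives at most $C\sum_j\Delta_j^{-s}\le C\beta^s$ centers. The spectrum of $v_{ji}$ lies in $|\xi|\le1/\Delta_j$, so $v_{ji}=v_{ji}*\Delta_j^{-s}\phi(\cdot/\Delta_j)$ for a fixed Schwartz function $\phi$. The sum of $\Delta_j^s|v_{ji}(y)|$ over a cell is therefore at most a constant times the largest $L^1$ norm of $v_{ji}$ on a cell. Summing over $j$ gives $C\Lambda$.

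By Poisson summation, $\hat S_{ji}(\xi)=\hat\psi_{ji}(\xi)\sum_{\bi\in\Z^s}\hat v_{ji}(\xi-2\pi\bi/\Delta_j)$. The terms have disjoint supports, and $|\xi|\ge|\bi|/\Delta_j$ on the support of term $\bi$. Since $\sum_{\bi\ne0}|\bi|^{-2\gamma}<\infty$, \eqref{eq:decay} gives
\[
\|S_{ji}-v_{ji}*\psi_{ji}\|_2\le C\|v_{ji}\|_2\,\Delta_j^\gamma(B_j\Delta_j)^{6\alpha}\le CT^{s/2}2^{-j\alpha}(2^j/\beta)^{2\alpha}.
\]
These errors add up to $CT^{s/2}\beta^{-\alpha}$. Finally, discard the centers outside $[-3,T+3)^s$. By \eqref{eq:tail}, this changes the sum on $[0,T]^s$ by at most $C\Lambda e^{-\beta^{1/3}}\le C\beta^{-\alpha}$.
\end{proof}

One expert of degree slightly above $T$ can reproduce about $T^s$ balls at once. This is where the degree replaces the gate.

\begin{lemma}[Many balls in one expert]\label{l:pack}
Take any family of the soft balls of Lemma~\ref{l:balls} whose centers lie in distinct cells of one color. There is a polynomial $q$ of degree at most $CT\log(2\beta T)$ such that $\sigma(q)$ differs from the sum of the family by at most $C\beta^{-\alpha-\gamma-1}$ on $[0,T]^s$.
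\end{lemma}

\begin{proof}
Put $T'=T+12$ and $\delta=(2\beta T)^{-\alpha-\gamma-3}$. Let $\mathrm T_d$ be the Chebyshev polynomial of degree $d$. The polynomial $\mathrm T_d(1+(1-t^2)/T'^2)^2$ is at most one for $1\le|t|\le T'$, and at least $e^{cd/T'}/4$ for $|t|\le1/2$. Normalizing it, we obtain a polynomial $K\ge0$ of degree at most $CT\log(2\beta T)$, with $\int_{-1}^1K=1$ and $K(t)\le\delta$ for $1\le|t|\le T'$.

The blocks $\bi+[-4,5)^s$, with $\bi$ of the given color, tile $\R^s$. Keep those that meet $[-3,T+3]^s$. If the cell at $\bi$ carries a ball of the family, write that ball as $\sigma(u_\bi)$ with $u_\bi$ quadratic. Otherwise put $u_\bi=-\beta^{1/3}$. Define
\[
q=\sum_\bi\phi_\bi u_\bi,\qquad\phi_\bi(z)=\int_{\bi+[-4,5)^s}\prod_{l=1}^sK(z_l-t_l)\,dt .
\]
On $[0,T]^s$ we have $\phi_\bi\ge0$, $\sum\phi_\bi\ge1$ and $|u_\bi|\le C\beta T^2$.

Suppose $z$ is within distance $3$ of the center in cell $\bi$. Then $z+[-1,1]^s$ lies in the closed block of $\bi$, and
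\[
|\phi_\bi(z)-1|+\sum_{\bi'\ne\bi}\phi_{\bi'}(z)\le(1+2T'\delta)^s-1\le CT\delta .
\]
Hence $|q(z)-u_\bi(z)|\le C\beta T^3\delta$. If instead $z$ is farther than $3$ from all centers, every $u_\bi(z)$ is at most $-\beta^{1/3}$, and so is $q(z)$. In both cases, by \eqref{eq:tail}, the balls centered farther than $3$ from $z$ contribute at most $Ce^{-\beta^{1/3}}$. All these errors are at most $C\beta^{-\alpha-\gamma-1}$.
\end{proof}

At $\alpha=\gamma$ the sum $\Lambda$ grows like $\log\beta$, which is too much when $k$ is fixed. There we use indicators of balls and a continuum of radii.

\begin{lemma}[Critical smoothness]\label{l:critical}
Let $\alpha=\gamma$ and $M\ge1$. There are $2\cdot9^sM$ polynomials $q_j$ of degree at most $2(T+4)^s$, and signs, such that
\[
\Big\|F-\frac{C_1}{M}\sum_j\pm\sigma(q_j)\Big\|_{L^2([0,T]^s)}\le CT^{s/2}M^{-\alpha/s},
\]
where $C_1$ depends only on $s$.
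\end{lemma}

\begin{proof}
The function $\Phi(\xi)=\int_1^2\hat\chi_\rho(\xi)^2d\rho$ is continuous and positive, so \eqref{eq:bessel} gives $\Phi\ge c(1+|\xi|)^{-2\gamma}$. Thus $\mathfrak m_\rho=\hat\chi_\rho/\Phi$ satisfies $|D^\nu\mathfrak m_\rho|\le C_\nu(1+|\xi|)^\gamma$ for $\rho\in[1,2]$. With $v_\rho=\mathfrak m_\rho(D)F$,
\[
F(z)=\int_1^2\!\!\int v_\rho(y)\,1\{|z-y|<\rho\}\,dy\,d\rho .
\]
For $u$ supported within a bounded distance of $\bi$, the analogue of \eqref{eq:local} holds for $\mathfrak m_\rho$ with right side $C\|u\|_{H^\gamma}$. A smooth partition of unity and \eqref{eq:F} then give $\int_1^2\int_{\rm cell}|v_\rho|\,dy\,d\rho\le C_1$ for every cell.

Only the cells in $[-2,T+2)^s$ contribute on $[0,T]^s$. On each, the positive and negative parts of $v_\rho(y)\,dy\,d\rho/C_1$ define two distributions on balls, once the missing mass is given to the empty ball. Replace each distribution by a list of $M$ balls in $\bi+[-2,3]^s$, using Lemma~\ref{l:matousek}. A point is affected by boundedly many cells, so the error is at most $CM^{-\gamma/s}$ almost everywhere.

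Fix a color, a sign and a position in the lists. The corresponding balls are disjoint, and there are at most $(T+4)^s$ of them. The polynomial $-t\prod(|z-y|^2-\rho^2)$, with the product over the nonempty ones, is positive on their union and negative off its closure. As $t\to\infty$, its logistic transform tends in $L^2([0,T]^s)$ to the sum of their indicators.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:approx} and~\ref{thm:nogate}]
Suppose $\Err(r,m,k)<\eps^2$, where $\eps$ is below a small constant. Each $h\in\W$ has an approximant \eqref{eq:model} with $KL<\eps^2$. For bounded $u$ and $U(t)=\int u(y)\pi(t,y)\,d\lambda$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\Big\|U(h)-\sum_{l,j}g_lw_{lj}U(q_{lj})\Big\|_1\le C\|u\|_\infty\,\eps .
\end{equation}

\emph{Binary case.} Take $U=\sigma$, and let $h$ range over the set of Lemma~\ref{l:bumps}, with $E=\Omega$ and $\eta$ a large multiple of $\eps$. The success probabilities of the approximants are then more than $2\eps$ apart in $L^1$. So $H(\eps,\Su_{r,m,k},L^1)\ge c\eps^{-s/\alpha}$. By Lemma~\ref{l:entropy},
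\[
\eps^{-s/\alpha}\le Cmk^s\log(2m/\eps)\qquad\mbox{and, if }\vartheta>0,\qquad\eps^{-\vartheta s/\alpha}\le Crk^s\log(2r/\eps).
\]
The inequality that corresponds to the smaller term in $N$ fails for
\begin{equation}\label{eq:epschoice}
\eps=cN^{-\alpha/s}(\log N)^{-A/2},
\end{equation}
if $A$ is large and $c$ is small. Hence $\Err\ge\eps^2$ for this $\eps$.

\emph{Non-binary case.} Let $\|h\|_\infty\le\eta$, where $\eta^2\le\eps$. Apply \eqref{eq:pinsker} first to $U_2$ and then to $U_1$ from Lemma~\ref{l:stat}. We get
\begin{equation}\label{eq:two}
\sum_{l,j}w_{lj}\int\bar q_{lj}^{\,2}\,g_l\,dx\le C\eps,\qquad\Big\|h-\sum_{l,j}g_lw_{lj}\bar q_{lj}\Big\|_1\le C\eps .
\end{equation}

If $r=1$, take $E$ and $V$ from Lemma~\ref{l:clip} for Lebesgue measure. By \eqref{eq:two}, $h$ is within $C\eps$ of $V$ in $L^1(E)$. Lemma~\ref{l:bumps}, with $\eta$ a large multiple of $\eps$, gives $\eps^{-s/\alpha}\le Ck^s$. This fails for $\eps=ck^{-\alpha}$ and proves the lower bound of Theorem~\ref{thm:nogate}.

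For general $r$, replace $g$ by an element of a fixed $\eps$-net of $\G_r$. Since $|\bar q|\le1$, \eqref{eq:two} remains true. Apply Lemma~\ref{l:clip} to $g_l\,dx$, then to its restriction to the complement of the set obtained, and so on. After $C\log(1/\eps)$ steps, the remaining mass is at most $\eps\int g_l$. Piece the spaces together over the disjoint sets obtained, using zero on the remainder. This gives a space $V_l$ of dimension at most $Ck^s\log(1/\eps)$ with
\[
\inf_{v\in V_l}\int|\bar q-v|\,g_l\,dx\le C\log(1/\eps)\int\bar q^{\,2}g_l\,dx+\eps\int g_l\,dx\qquad(q\in\Pol_k).
\]
By \eqref{eq:two}, $h$ is within $C\eps\log(1/\eps)$ in $L^1$ of the space $\sum_lg_lV_l$. This space depends only on the element of the net. Take $\eta$ to be a large multiple of $\eps\log(1/\eps)$. Lemma~\ref{l:bumps} and Assumption~\ref{a:gate}(a) give
\[
\{\eps\log(1/\eps)\}^{-s/\alpha}\le Crk^s\log(1/\eps)+Cr\log(2r/\eps).
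\]
As $N=rk^s$, this fails for \eqref{eq:epschoice}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:approx} and~\ref{thm:nogate}]
Let $\tau=1/\lfloor r^{1/s}\rfloor\le2r^{-1/s}$. On the cube $\Omega_l$, the density \eqref{eq:model} is at least $g_l$ times the mixture of group $l$. By Assumption~\ref{a:gate}(b), it is enough to approximate the target on each cube by an ungated mixture of at most $m/r$ experts. Groups without a cube get the expert $q=0$. After rescaling the cube to $\Omega$, we have $\|D^\nu h\|_\infty\le K_0\tau^{|\nu|}$ for $|\nu|\le\alpha$.

We take $k_0\ge\max(\alpha,2)$. For $k\ge\alpha$, Lemma~\ref{l:jackson} gives a single expert with
\begin{equation}\label{eq:single}
KL\le C(\tau/k)^{2\alpha}\le C(rk^s)^{-2\alpha/s}.
\end{equation}
This settles the non-binary case; for $r=1$ and $k<\alpha$, the expert $q=0$ suffices. From now on the response is binary.

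\emph{Step 1: reserving weight for corrections.} Define $\tilde h$ by $\sigma(h)=\kappa+(1-2\kappa)\sigma(\tilde h)$. Since $\sigma(h)\in[2\kappa,1-2\kappa]$, we have $\|D^\nu\tilde h\|_\infty\le C\tau^{|\nu|}$. Let $P\in\Pol_k$ approximate $\tilde h$ as in Lemma~\ref{l:jackson}, and put
\[
R=(1-2\kappa)\{\sigma(\tilde h)-\sigma(P)\}.
\]
This is $\tilde h-P$ times a function with bounded derivatives up to order $\alpha$. Hence $\|D^\nu R\|_\infty\le C\tau^\alpha k^{|\nu|-\alpha}$. The extension operator of \citet[Chapter~VI]{stein} is bounded on the $L^\infty$ Sobolev spaces of all orders. With a cutoff, it extends $R$ to a function supported in $[-1,2]^s$ with bounds of the same form. For any integer $1\le T\le k$ we can thus write
\[
R(z/T)=\Gamma F(z),\qquad\Gamma=C(\tau/T)^\alpha,
\]
where $F$ satisfies \eqref{eq:F} with $\theta=T/k$.

Let $\tilde R=\sum_j\pm w_j\sigma(q_j)$, with $q_j\in\Pol_k$, $w_j\ge0$ and total weight $w=\sum_jw_j\le\kappa/2$. Let $w_-$ be the total weight of the negative terms. Since $0<\kappa-w_-<2\kappa-w$, there is a constant $t$ with $\kappa-w_-=(2\kappa-w)\sigma(t)$. Using $\sigma(-q)=1-\sigma(q)$,
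\begin{equation}\label{eq:assemble}
\kappa+(1-2\kappa)\sigma(P)+\tilde R=(1-2\kappa)\sigma(P)+\sum_jw_j\sigma(\pm q_j)+(2\kappa-w)\sigma(t).
\end{equation}
The right side is a mixture with two more experts than $\tilde R$ has terms. It takes values in $[\kappa/2,1-\kappa/2]$ on all of $\R^s$, so its KL error is at most $C\|R-\tilde R\|_{L^2(\Omega)}^2$. The choice $\tilde R=0$ gives \eqref{eq:single} again, and we use it in place of the single expert whenever $m\ge2r$.

\emph{Step 2: the bound $Cm^{-2\alpha/s}$ for $\alpha\ge\gamma$.} If $m/r$ is below a constant, \eqref{eq:single} suffices, so let $m/r$ be large.

If $\alpha>\gamma$, take $T=1$ and $\tilde R=\Gamma S$ from Lemma~\ref{l:balls}. Its $C\beta^s$ terms are quadratic experts. Their total weight is at most $C\Gamma\Lambda\le Ck^{\gamma-\alpha}$, which is below $\kappa/2$ once $k_0$ is large. Take the largest $\beta$ with $C\beta^s+2\le m/r$. The $L^2$ error is at most $C\tau^\alpha\beta^{-\alpha}\le Cm^{-\alpha/s}$.

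If $\alpha=\gamma$, use Lemma~\ref{l:critical} with the largest $M$ such that $2\cdot9^sM+2\le m/r$. The total weight is $2\cdot9^sC_1\Gamma\le CT^{-\alpha}$. Fix $T$ so that this is below $\kappa/2$, and require $k_0\ge2(T+4)^s$. The $L^2$ error is again at most $Cm^{-\alpha/s}$. This completes the proof of Theorem~\ref{thm:nogate}.

\emph{Step 3: the joint bound.} Put $L=\log N$ and $\beta_*=(N/(rk^s))^{1/s}$. Then $1\le\beta_*^s\le m/r$ and $k\beta_*\le N^{1/s}$. If $L$ is below a constant or $\beta_*<L^{4\alpha+4}$, then \eqref{eq:single} gives the claim. If $\alpha\ge\gamma$ and $k\le L^5$, Step~2 gives it. In the remaining cases $L$ is large. Let $\beta$ be the largest power of two not exceeding $\beta_*L^{-4\alpha-4}$, and let $T=\max(1,\lfloor k/L^2\rfloor)$. Then $\Gamma\le C(\tau/k)^\alpha L^{2\alpha}$.

We claim that there is an $\tilde R$ of degree at most $k$ with
\begin{equation}\label{eq:claim}
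\mbox{at most $C\beta^sL$ terms},\qquad\mbox{total weight}\le C\Gamma\Lambda L,\qquad\|R-\tilde R\|_{L^2(\Omega)}\le C\Gamma\beta^{-\alpha}.
\end{equation}
If $T=1$, this is Lemma~\ref{l:balls}. If $T>1$, balls in different cells have to share an expert, and hence a weight. Let $W=C\Lambda$ be the bound on $\sum|c_i|$ in a cell. Expand each $|c_i|/W$ in base two and keep the first $b_0=\lceil(s+\alpha+\gamma)\log_2(2\beta)\rceil$ digits. This changes $S$ by at most $C\beta^sW2^{-b_0}\le C\beta^{-\alpha}$ at every point.

In a cell, at most $\min(2^b,C\beta^s)$ terms have their $b$th digit equal to one. So, for each color, sign and $b\le b_0$, the terms with that digit can be split into at most $\min(2^b,C\beta^s)$ families, each with at most one ball per cell. By Lemma~\ref{l:pack}, replace each family by one expert, with weight $\Gamma W2^{-b}$ and degree at most $CTL\le k$. There are at most $C\beta^sb_0$ experts, of total weight at most $C\Gamma Wb_0$. The added error is at most $C\Gamma Wb_0\beta^{-\alpha-\gamma-1}\le C\Gamma\beta^{-\alpha}$. Since $b_0\le CL$, this proves \eqref{eq:claim}.

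It remains to check that $\tilde R$ is admissible. The number of experts is at most $C\beta^sL+2\le\beta_*^s\le m/r$. If $\alpha\ge\gamma$, then $\Lambda\le CL$ and $T\ge L^3/2$, so the total weight is at most $C/L$. If $\alpha<\gamma$, then $\gamma-\alpha\ge1/2$ and $\Lambda\le C\beta^{\gamma-\alpha}$. The definition of $N$ gives $\beta_*^{\gamma-\alpha}\le(rk^s)^{\alpha/s}\le C(k/\tau)^\alpha$, and therefore
\[
\Gamma\Lambda L\le CL^{2\alpha+1}L^{-(4\alpha+4)/2}=C/L .
\]
In both cases the total weight is below $\kappa/2$, so \eqref{eq:assemble} applies. Finally, $\Gamma\beta^{-\alpha}\le CN^{-\alpha/s}L^{(4\alpha+6)\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
For $m\ge2r$, the approximant $f_0$ just constructed lies in $\F^\kappa_{r,m,k}$. We bound the estimation error by the offset method of \citet{lrs}. On this class, $\ell_f=\log(p_h/f)$ is uniformly bounded, so we may assume $m\le n$. Write $P$ for the law of $(X,Y)$ and $P_n$ for the empirical measure. Both $P\ell_f$ and $P\ell_f^2$ are comparable to the squared $L^2$ distance between the success probabilities. Hence $2cP\ell_f^2\le P\ell_f$ for some $c>0$. By the definition of $\hat f$,
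\[
P\ell_{\hat f}\le2P_n\ell_{f_0}+\frac2n+\sup_f\big\{(P-P_n)(2\ell_f-c\ell_f^2)-c(P+P_n)\ell_f^2\big\}.
\]
Symmetrize with independent signs $\epsilon_i$. The expected supremum is at most $(2/n)\,\E\sup_f\Xi_f$, where
\[
\Xi_f=\sum_{i=1}^n\big\{\epsilon_i(2\ell_f-c\ell_f^2)-c\ell_f^2\big\}(X_i,Y_i).
\]
Condition on the data. Since $|2\ell_f-c\ell_f^2|\le C|\ell_f|$, we have $\E e^{t\Xi_f}\le1$ for a small constant $t>0$. Passing to a $(1/n)$-net of the success probabilities in $L^1(P_n)$ changes the supremum by at most $C$. By \eqref{eq:ent1}, $\E\sup_f\Xi_f\le Cmk^s\log n$. Thus $\E\,KL(p_h,\hat f)\le2KL(p_h,f_0)+Cmk^s\log n/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons} and Proposition~\ref{pro:choose}]
The corollary follows from Theorem~\ref{thm:conv} and from Theorem~\ref{thm:approx} with $m=\infty$. In Part I of the proposition, the maximal risk is at least $\Err(r,m,k)$, so $N\ge n_*^{1-o(1)}$. Now use $N\le mk^s$ and $N^\vartheta\le rk^s$. In Part II, $N$ is of order $n_*$, and Theorems~\ref{thm:approx} and~\ref{thm:conv} apply.
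\end{proof}

\section{Auxiliary Results}

\begin{lemma}\label{l:bumps}
Let $E\subset\Omega$ with $|E|\ge2^{-s-1}$, and let $0<\eta\le c$. There is a set of at least $\exp(c\eta^{-s/\alpha})$ functions in $\W$, bounded by $\eta$, at mutual distance at least $c_2\eta$ in $L^1(E)$. A linear space of dimension $D$ comes within $c_2\eta/4$ of at most $C^D$ of them. The constants do not depend on $E$.
\end{lemma}

\begin{proof}
Cut $\Omega$ into $M=\lfloor c\eta^{-1/\alpha}\rfloor^s$ equal cubes. In each, place a rescaled copy of a fixed smooth bump with values in $[0,\eta]$, equal to $\eta$ on a fraction $1-2^{-s-2}$ of the cube. Every sum of distinct bumps is in $\W$. The plateaus cover a part of $E$ of volume at least $2^{-s-2}$. So at least $2^{-s-3}M$ plateaus meet $E$ in volume at least $2^{-s-3}/M$ each. Apply the Varshamov--Gilbert bound to these bumps. For the last claim, the approximating elements are $c_2\eta/2$ apart and lie in a ball of radius $C\eta$; compare volumes.
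\end{proof}

\begin{lemma}[Simultaneous approximation]\label{l:jackson}
Let $k\ge\alpha$, and let the derivatives of order $\alpha$ of $h$ be bounded by $M$ on $\Omega$. Some $P\in\Pol_k$ satisfies $\|D^\nu(h-P)\|_\infty\le CMk^{|\nu|-\alpha}$ on $\Omega$ for all $|\nu|\le\alpha$.
\end{lemma}

For compactly supported functions of class $C^\alpha$, this is contained in Theorem~1 of \citet{bbl}. The general case follows by subtracting a Taylor polynomial, extending and mollifying.

\begin{lemma}[Polynomial partitioning]\label{l:partition}
Let $Q$ be an absolutely continuous probability measure on $\R^s$, and let $d\ge k\ge1$. Up to a null set, $\R^s$ splits into at most $Cd^s$ connected open pieces, each of measure at most $Cd^{-s}$, such that the zero set of any nonzero $q\in\Pol_k$ meets at most $Ckd^{s-1}$ pieces. The constant depends only on $s$.
\end{lemma}

The pieces are the components of the complement of a hypersurface of degree at most $d$. Its existence is the Guth--Katz theorem, in the form for measures given in Section~1 of \citet{guth}. The number of components is bounded by the Milnor--Thom theorem, and the number met by a second hypersurface by the main theorem of \citet{bb}.

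\begin{lemma}\label{l:matousek}
Let $\mathsf B$ be a random open ball, possibly empty, contained in a given cube. For each $M\ge1$ there are $M$ such balls $\mathsf B_i$ with
\[
\Big|\Pr(z\in\mathsf B)-\frac1M\sum_i1\{z\in\mathsf B_i\}\Big|\le CM^{-\gamma/s}\qquad\mbox{for almost all }z.
\]
\end{lemma}

\begin{proof}
For $s=1$, pair the quantiles of order $(i-1/2)/M$ of the left and right endpoints. Let $s\ge2$. \citet{matousek} proves that a set system with $O(j^s)$ traces on every $j$ points has discrepancy $O(j^{1/2-1/(2s)})$ on $j$ points. Take the balls as points, and take the sets $\{\mathsf B:z\in\mathsf B\}$ together with the whole set. The hypothesis holds because $j$ spheres determine $O(j^s)$ sign patterns in $\R^s$. So a list of even length $j$ can be halved while changing all frequencies by at most $Cj^{-\gamma/s}$. Start from an independent sample of size $2^iM$. For large $i$, its frequencies are uniformly close to the probabilities by the Vapnik--Chervonenkis theorem. Halve it $i$ times and sum the errors.
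\end{proof}

\begin{lemma}\label{l:softmax}
The softmax gates $g_l=e^{\ell_l}/\sum_{i}e^{\ell_i}$, with arbitrary affine functions $\ell_1,\dots,\ell_r$, satisfy Assumption~\ref{a:gate}.
\end{lemma}

\begin{proof}
For (b), give the cube with center $z_l$ the score $t(|x|^2-|x-z_l|^2)$, and give unused outputs the score $-ts$. Then $g_l\ge1/r$ on $\Omega_l$, and $g_l\to1$ in its interior as $t\to\infty$.

For (a), take $M\ge3$ gates at mutual distance more than $\eps$. Each pair differs by more than $\eps/2$ in $\ell^1$ on a set of $Q$-measure at least $\eps/4$. By sampling, there are $\lceil8\eps^{-1}\log M\rceil$ points such that every pair differs that much at one of them. At these points, compare all differences $\ell_l-\ell_{l'}$ with the multiples of $\eps/16$ of size at most $1+\log(16r/\eps)$.

Two gates with the same comparisons have a common largest score $\ell_*$ at each point. For each $l$, their values of $e^{\ell_l-\ell_*}$ are either both below $\eps/(16r)$ or within a factor $e^{\eps/16}$. So the two gates differ there by less than $\eps/2$. Our $M$ gates therefore give distinct sign vectors for a family of at most $(Cr\eps^{-1}\log M)^C$ affine functions of the $(s+1)r$ parameters. Hence $\log M\le Cr\log(Cr\eps^{-1}\log M)$, which implies $\log M\le Cr\log(2r/\eps)$.
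\end{proof}

\end{document}
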